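\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Slog}{\ensuremath{\mathcal{S}log}}
\newcommand{\Splus}{\ensuremath{\mathcal{S}log^+}}
\newcommand{\lm}{\mathit{lm}}
\newcommand{\hd}{\mathit{head}}
\newcommand{\ps}{\mathit{pos}}
\newcommand{\ngt}{\mathit{neg}}

\title{One Rule per Atom: A Simple Proof that \Slog{} and \Splus{}
Agree on Their Common Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short, self-contained proof of Gelfond and Zhang's
theorem that their language \Splus{} and the language \Slog{} of Son and
Pontelli assign the same answer sets to every program belonging to both.
The theorem is reduced to an elementary fact about programs without
aggregates: to derive the least model of a positive program, one rule per
atom is enough. The proof needs no induction on the stages of a fixpoint
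computation. It extends to infinite programs with the same form of rules,
provided that every support of an aggregate atom contains a minimal one.
Examples show that this proviso cannot simply be dropped and that the
argument does not extend to disjunction.
\end{abstract}

\section{Introduction}

This paper revisits the main theorem of \cite{GZ16}, where Gelfond and Zhang
use a weak form of the Vicious Circle Principle to define \Splus{}, an
extension of Answer Set Prolog by sets. The theorem (Theorem~2 of that
paper) says that \Splus{} agrees with the earlier language \Slog{}
\cite{SP07} on their common syntax. The two languages test a candidate
answer set in different ways. \Slog{} computes the least fixpoint of an
operator which evaluates the aggregates anew at each step. \Splus{} asks us
to replace, in advance, each occurrence of an aggregate atom by a single set
of atoms that guarantees its truth. The following program shows why this
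choice needs care.

\begin{example}\label{e1}
Let $P_1$ be the program
\begin{verbatim}
p(0).
p(1) :- card{X : p(X)} > 0.
p(2) :- card{X : p(X)} > 0.
\end{verbatim}
Its \Slog{} answer set is $A=\{p(0),p(1),p(2)\}$. Any one atom of $A$
guarantees that the cardinality is positive. If we put $p(2)$ in the body of
the second rule and $p(1)$ in the body of the third, we create a circle and
derive only $p(0)$. If we put $p(0)$ in both bodies, we derive $A$.
\end{example}

\noindent
One way to avoid such circles is to follow the \Slog{} computation, record
the stage at which each aggregate atom becomes usable, and compare two
fixpoint computations by induction. None of this bookkeeping is necessary.
All possible replacements of a rule have the same head, and a positive
program never needs two rules with the same head. Below we
\begin{itemize}
\item Recall the two semantics on their common syntax (Section~\ref{s2}).
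\item Prove the theorem from these definitions, with no additional
assumptions (Section~\ref{s3}).
\item Extend the proof to infinite programs in which every support contains
a minimal one, and show where it stops working (Section~\ref{s4}).
\end{itemize}
Section~\ref{s5} gives the sources of the ideas and compares the proof with
earlier ones.

\section{Syntax and Semantics of \Slog{} and \Splus{}}\label{s2}

\subsection{Syntax}

Programs of \Slog{} are finite, have finitely many constants, and contain
neither disjunction nor classical negation \cite[Section~2.1]{SP07}.
\Splus{} has no multisets. A program $\Pi$ belonging to both languages is
therefore, after grounding, a finite set of rules $r$ of the form
\begin{equation}\label{rule}
\hd(r)\leftarrow \ps(r),\ \mathit{not}\ \ngt(r),\ C_1,\dots,C_m .
\end{equation}
Here $\hd(r)$ is an ordinary ground atom, $\ps(r)$ and $\ngt(r)$ are sets of
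such atoms, and each $C_i$ is a \emph{set atom} (aggregate atom)
$f\{X:p(X)\}\odot k$, with an aggregate function $f$, an arithmetic relation
$\odot$, and a number $k$. The predicate $p$ may have further, constant,
arguments.

\subsection{Semantics}

An \emph{interpretation} is a subset of the finite Herbrand base of $\Pi$.
The set atom $C$ above is \emph{true} in an interpretation $J$ if
$f(\{t:p(t)\in J\})$ is defined and stands in relation $\odot$ to $k$. This
depends only on $J\cap H(C)$, where $H(C)$ is the set of ground atoms formed
by $p$. In both languages answer sets consist of heads of rules, and so are
interpretations. We fix $\Pi$ and an interpretation $A$; the notions defined
below for $\Pi$ are relative to $A$.

A \emph{positive program} $P$ is a set of rules $a\leftarrow B$, where $a$
is an ordinary atom and $B$ is a set of such atoms. Let
\[
T_P(I)=\{a : (a\leftarrow B)\in P \mbox{ and } B\subseteq I\},
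\]
and call $I$ \emph{closed} under $P$ if $T_P(I)\subseteq I$. The
intersection of all closed sets is closed. It is called the \emph{least
model} of $P$ and denoted by $\lm(P)$. Clearly, $P\subseteq P'$ implies
$\lm(P)\subseteq\lm(P')$. The least model is also the least fixpoint of
$T_P$ \cite{vEK76}: by monotonicity $T_P(\lm(P))$ is a closed subset of
$\lm(P)$, hence equal to it, and every fixpoint is closed.

\subsubsection{Answer Sets of \Slog{}.}
The next definition combines Definitions 9--13 of \cite{SP07}.

\begin{definition}[Answer Set of \Slog{}]\label{d1}
For an interpretation $I$ and a set atom $C$, write $(I,A)\models C$ if $C$
is true in every interpretation $J$ which contains $I\cap A\cap H(C)$ and is
disjoint from $H(C)\setminus A$. Let $K(I)$ be the set of heads of the rules
$r\in\Pi$ such that
\[
\ngt(r)\cap A=\emptyset,\quad \ps(r)\subseteq I,\quad
(I,A)\models C \mbox{ for every set atom $C$ of $r$}.
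\]
$A$ is an \emph{\Slog{} answer set} of $\Pi$ if it is the least fixpoint of
$K$.
\end{definition}

\subsubsection{Answer Sets of \Splus{}.}
The next two definitions are Definitions 4 and 5 of \cite{GZ16}, specialized
to rules of the form (\ref{rule}).

\begin{definition}[Support]
A set $W\subseteq A$ is a \emph{support} of a set atom $C$ if $C$ is true in
every $V$ with $W\subseteq V\subseteq A$. A support is \emph{minimal} if
none of its proper subsets is a support of $C$.
\end{definition}
Thus $C$ has a support iff it is true in $A$. Since $A$ is finite,
\begin{equation}\label{min}
\mbox{every support of a set atom of $\Pi$ contains a minimal one.}
\end{equation}

\begin{definition}[Answer Set of \Splus{}]\label{d3}
Call a rule $r\in\Pi$ \emph{retained} if $\ngt(r)\cap A=\emptyset$ and its
set atoms $C_1,\dots,C_m$ are true in $A$. An \emph{unfolding} of a retained
rule $r$ is a positive rule
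\[
\hd(r)\leftarrow \ps(r)\cup W_1\cup\dots\cup W_m ,
\]
where $W_i$ is a minimal support of $C_i$. A \emph{reduct} of $\Pi$ is a
program formed by selecting one unfolding of each retained rule. $A$ is an
\emph{\Splus{} answer set} of $\Pi$ if $A=\lm(R)$ for some reduct $R$.
\end{definition}
By (\ref{min}), every retained rule has an unfolding. Our reduct is the set
reduct of \cite{GZ16} followed by the usual elimination of default negation
\cite{GL91}. As in \cite[Example~11]{GZ16}, different occurrences of a set
atom may receive different supports.

\section{Equivalence of the Two Semantics}\label{s3}

\begin{theorem}[Gelfond and Zhang]\label{main}
If $\Pi$ belongs to both \Slog{} and \Splus{}, then its \Slog{} answer sets
are exactly its \Splus{} answer sets.
\end{theorem}

\noindent
Let $U$ be the positive program consisting of \emph{all} unfoldings of the
retained rules. The first lemma restates Definition~\ref{d1} in terms of
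$U$.

\begin{lemma}[All Unfoldings]\label{l1}
$K=T_U$. Hence $A$ is an \Slog{} answer set of $\Pi$ iff $A=\lm(U)$.
\end{lemma}
\begin{proof}
For every interpretation $I$ and set atom $C$ of $\Pi$,
\begin{align*}
(I,A)\models C &\iff \mbox{$I\cap A$ is a support of $C$}\\
               &\iff \mbox{$I$ contains a minimal support of $C$}.
\end{align*}
The first equivalence holds because the sets $J$ of Definition~\ref{d1} and
the sets $V$ with $I\cap A\subseteq V\subseteq A$ have the same
intersections with $H(C)$, namely all sets between $I\cap A\cap H(C)$ and
$A\cap H(C)$. The second holds by (\ref{min}) and because a subset of $A$
containing a support is a support. So a rule meets the three conditions in
the definition of $K(I)$ iff it is retained and has an unfolding whose body
is contained in $I$. \qed
\end{proof}

\noindent
The second lemma does not involve aggregates.

\begin{lemma}[One Rule per Atom]\label{l2}
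Every finite positive program $P$ has a subset $Q$ such that
$\lm(Q)=\lm(P)$ and no two rules of $Q$ have the same head.
\end{lemma}
\begin{proof}
Take a maximal $Q\subseteq P$ whose rules have pairwise distinct heads, all
belonging to $\lm(Q)$. (The empty program has this property.) If $P$ had a
rule $a\leftarrow B$ with $B\subseteq\lm(Q)$ and $a\notin\lm(Q)$, we could
add it to $Q$: its head would be new and would belong to the least model of
the enlarged program. So $\lm(Q)$ is closed under $P$, and
$\lm(P)\subseteq\lm(Q)\subseteq\lm(P)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
By Lemma~\ref{l1}, we must show that $A=\lm(U)$ iff $A=\lm(R)$ for some
reduct $R$.

Suppose $A=\lm(U)$, and take $Q\subseteq U$ as in Lemma~\ref{l2}. The
unfoldings of a retained rule share their head, so at most one of them is in
$Q$. Select that one if it exists, and any unfolding otherwise. The
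resulting reduct $R$ satisfies $Q\subseteq R\subseteq U$, and hence
\[
A=\lm(Q)\subseteq\lm(R)\subseteq\lm(U)=A .
\]

Conversely, suppose $A=\lm(R)$ for a reduct $R$. Two unfoldings of a rule
have the same head, and their bodies differ only in atoms of $A$. So $A$,
being closed under $R$, is closed under $U$. Hence
$\lm(U)\subseteq A=\lm(R)\subseteq\lm(U)$. \qed
\end{proof}

\begin{example}[Example~\ref{e1} revisited]
For $P_1$ and $A=\{p(0),p(1),p(2)\}$, the program $U$ consists of the fact
$p(0)$ and the six rules $p(i)\leftarrow p(j)$ with $i\in\{1,2\}$ and
$j\in\{0,1,2\}$. One possible $Q$ consists of $p(0)$, $p(1)\leftarrow p(0)$,
and $p(2)\leftarrow p(1)$. It is already a reduct. The circular choice from
Example~\ref{e1} cannot serve as $Q$, since two of its heads lie outside its
least model.
\end{example}

\section{Scope of the Proof}\label{s4}

The results of this section are not needed for Theorem~\ref{main}. We first
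consider infinite programs, which are allowed in \Splus{}.
Definitions~\ref{d1}--\ref{d3} make sense for them without change.

\begin{proposition}[Infinite Programs]\label{inf}
Let $\Pi$ be a set of ground rules of the form (\ref{rule}), where $\Pi$,
the rule bodies and the Herbrand base may be infinite. If an interpretation
$A$ satisfies (\ref{min}), then $A$ is an \Splus{} answer set of $\Pi$ iff
it is the least fixpoint of $K$. Condition (\ref{min}) holds, in particular,
if every expression $\{X:p(X)\}$ in $\Pi$ denotes a finite set in $A$.
\end{proposition}
\begin{proof}
Apart from (\ref{min}), finiteness was used only to obtain a maximal $Q$ in
Lemma~\ref{l2}. The property required of $Q$ is preserved by unions of
chains, because $\lm$ is monotone, so Zorn's lemma supplies a maximal $Q$.
For the last claim, let $W$ be a support of $f\{X:p(X)\}\odot k$ and let $F$
be the finite set of instances of $p(X)$ in $A$. The truth of this set atom
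in $V\subseteq A$ depends only on $V\cap F$. So $W\cap F$ is a finite
support, and it contains a minimal one. \qed
\end{proof}

\begin{example}[No minimal support]
Let $f$ be $1$ on infinite sets and $0$ on finite ones. Let $P_2$ consist of
the facts $p(0),p(1),\dots$ and the rule
\begin{verbatim}
q :- f{X : p(X)} = 1.
\end{verbatim}
For $A=\{q,p(0),p(1),\dots\}$ the least fixpoint of $K$ is $A$. The supports
of the set atom are the infinite subsets of $A$, and none of them is
minimal. There is no reduct, so $A$ is not an \Splus{} answer set. Thus
(\ref{min}) cannot be omitted from Proposition~\ref{inf}.
\end{example}

\noindent
\Splus{} also allows disjunction in the heads of rules. Reducts are then
formed as before, and an answer set must be a minimal model of one of them.
In this setting one unfolding per rule may not be enough, because reasoning
by cases can use a rule twice, with different supports.

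\begin{example}[Disjunction]\label{disj}
Let $p$ range over $\{0,1\}$ and let $P_3$ be
\begin{verbatim}
p(0) or p(1).
q :- card{X : p(X)} > 0.
p(0) :- q.
p(1) :- q.
\end{verbatim}
For $A=\{p(0),p(1),q\}$ the second rule has the unfoldings
$q\leftarrow p(0)$ and $q\leftarrow p(1)$. With both present, $A$ is the
only model. But the reduct containing $q\leftarrow p(i)$ has the smaller
model $\{p(1-i)\}$. So $A$ is a minimal model of $U$ without being an
\Splus{} answer set.
\end{example}

\section{Related Work}\label{s5}

Theorem~\ref{main} is due to Gelfond and Zhang and is stated without proof
in \cite{GZ16}. That work was later expanded into the journal article
\cite{GZ19}. We did not have access to the text of the article, so the
comparison below does not cover it.

The closest earlier argument known to us is that of Son and Pontelli
\cite[Section~4.1]{SP07}. They show that \Slog{} agrees with a semantics
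which unfolds each rule in all possible ways, an idea developed in
\cite{PDB03,SPE06}. Our $U$ is a variant of their unfolding which uses only
minimal supports, and Lemma~\ref{l1} is the counterpart of their Lemmas 3
and 4. They compare the iterates of two operators by induction, proving two
inclusions in the base case and two in the step. Lemma~\ref{l1} observes
that the operators themselves are equal, which removes the induction. It
also makes unnecessary a separate passage to minimal solutions of
aggregates, such as Theorem~2 of \cite{SPE06}. Son and Pontelli further
identify \Slog{} with the two-valued stable semantics based on ultimate
approximating aggregates \cite{PDB07}, so Theorem~\ref{main} connects
\Splus{} with that semantics too.

These unfolding results keep all the alternatives for a rule in one program,
and so do not by themselves provide the single selection that \Splus{}
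requires. That step is supplied by Lemma~\ref{l2}. The lemma is folklore: it
is implicit, for example, in Fages's description of stable models as
well-supported models \cite{Fages94}. Our contribution is the reduction of
the theorem to it through the inclusions $Q\subseteq R\subseteq U$.

Shen, You and Yuan \cite{SYY09} give another reduct-based account of the
fixpoint semantics, using auxiliary atoms and a special representation of
constraints. It also covers disjunction, and \cite{GZ16} conjectures that
\Splus{}, adapted to disjunctive constraint programs, agrees with it. For
$P_3$ and $A$ from Example~\ref{disj}, their transformation
\cite[Example~4.1 and Definition~5.1]{SYY09} replaces the set atom by a new
atom $\theta$ with the rules $\theta\leftarrow p(0)$ and
$\theta\leftarrow p(1)$. The only model of the result is $A\cup\{\theta\}$,
so $A$ is stable in their sense. The conjecture therefore fails for any
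adaptation which preserves the \Splus{} meaning of $P_3$.

\section{Conclusion}

On their common programs, \Slog{} uses all unfoldings of a rule and \Splus{}
uses one. In this paper we:
\begin{itemize}
\item Proved that the two languages agree on these programs, using only the
definitions and the fact that a least model needs one rule per atom.
\item Extended the equivalence to infinite programs with rules of the form
(\ref{rule}), when every support contains a minimal one.
\item Showed that the equivalence can fail without minimal supports, and that
with disjunction one unfolding per rule may not suffice.
\end{itemize}

\end{document}
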